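# Full AdaGrad regret with $O(N)$ vector operations: nearly matching bounds against adaptive adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Godichon-Baggioni, Lu and Portier obtained an asymptotically efficient version of Full AdaGrad that treats $N$ i.i.d. observations in dimension $d$ with $O(Nd)$ operations. We study how much of the regret bound of Full AdaGrad can be kept at this cost. We consider bounded gradients chosen after seeing the iterates, comparators of norm at most $\sqrt d$ times the step size, and long polynomial horizons, and we allow an additive term polynomial in $d$. Our lower bound concerns finite-precision algorithms that access their memory $d$ words at a time, and it uses no complexity conjecture. For these algorithms, coming within a factor $K\ge12$ of the Full AdaGrad bound requires $\Omega(d/(K^4\log d))$ accesses per gradient. We construct an algorithm that does so with $O(1+d\log^4d/K^4)$ accesses, and $d$ times as many arithmetic operations. In this setting, the best factor at linear cost is $d^{1/4}$ up to logarithms, whereas processing the data in blocks of size $d$ loses at least a factor of order $d^{1/2}$.

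## 1 Introduction

Gradient methods for large data sets are usually run online. At round $t$, the method holds a parameter $\theta_t\in\mathbb R^d$ and receives the gradient $g_t$, at $\theta_t$, of a new convex loss. After $N$ rounds, its performance relative to a fixed parameter $u$ is controlled by the regret
$$R_N(u)=\sum_{t=1}^N\langle g_t,\theta_t-u\rangle .$$
Stochastic gradient descent (Robbins and Monro, 1951) needs only $O(Nd)$ operations, but it uses the same step in every direction.

The Full AdaGrad algorithm of Duchi et al. (2011) adapts the step to the geometry of the gradients. Write $S_t=\sum_{s\le t}g_s$ and $\mathcal G_t=\sum_{s\le t}g_sg_s^T$. When $\|g_t\|\le1$, its dual averaging form $\theta_{t+1}=-\eta(I_d+\mathcal G_t)^{-1/2}S_t$ satisfies
$$R_N(u)\le\frac{u^T\mathcal G_N^{1/2}u+\|u\|^2}{2\eta}+\eta\operatorname{tr}\mathcal G_N^{1/2}.\tag{1}$$
The term $u^T\mathcal G_N^{1/2}u$ matters. If it is replaced by $\|u\|^2\operatorname{tr}\mathcal G_N^{1/2}$, the bound is no better than that of a scalar step (Cutkosky, 2020). As it stands, (1) can be smaller than the scalar bound by a factor of order up to $\sqrt d$. Its drawback is that a $d\times d$ matrix is used at every round.

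Several cheaper variants exist. One family replaces $\mathcal G_t$ by a low-rank sketch (Krummenacher et al., 2016; Feinberg et al., 2023; Yang et al., 2026). A Frequent Directions sketch of rank $r$ costs at least $rd$ operations per round, and its analysis loses a factor of order $\sqrt{d/r}$ in the sense of Section 2. Cutkosky and Sarlos (2019) obtain full-matrix bounds in linear time for favorable sequences of gradients.

Godichon-Baggioni et al. (2024), building on Godichon-Baggioni and Werge (2023), take another route. They estimate the inverse square root of the gradient covariance recursively and update the parameter once per block of $n$ observations. With $n=d$, their algorithm SWAFA costs $O(Nd)$ operations and is asymptotically efficient on i.i.d. data. However, averaged stochastic gradient descent is also asymptotically efficient, so this property does not measure the benefit of the matrix. We ask whether their result can be improved so as to retain (1), and if not, what must be lost.

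We answer this question up to logarithmic factors, for gradients that may depend on the current iterate, comparators with $\|u\|\le\eta\sqrt d$, and long polynomial horizons. Among finite-precision algorithms that access memory one vector at a time, coming within a factor $K$ of (1), up to an additive term polynomial in $d$, costs
$$d+\frac{d^2}{K^4}$$
per round, where one vector access is counted as $d$ operations. Thus Full AdaGrad has essentially the optimal memory traffic for its own guarantee, and a total cost of $O(Nd)$ forces the loss of a factor $d^{1/4}$. Blocks and low-rank sketches both correspond to $d^2/K^2$, so reaching the optimum requires a new algorithm.

We are not aware of an earlier published lower bound on the time per round needed for (1). The closest results concern other problems. Jiang et al. (2023) prove a nearly quadratic update time for fully dynamic least squares through an online projection problem, conditionally on the online matrix-vector conjecture. Marsden et al. (2022) prove memory lower bounds for convex optimization by forcing the algorithm to find vectors orthogonal to a random subspace. Our lower bound also rests on a projection problem. It is unconditional and places no limit on the size of the memory.

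Section 2 describes the setting. Section 3 contains the lower bound and Section 4 the matching algorithm. Section 5 treats block algorithms and Newton-type regret bounds. All proofs are collected in Section 6.

## 2 Framework

Throughout, $d\ge3$ and the iterates are unconstrained. At round $t$ the algorithm outputs $\theta_t$, and an adversary answers with $g_t$.

**Assumption 1.** *For all $t$, $\|g_t\|\le1$, and $g_t$ is a function of $\theta_1,\dots,\theta_t$ and of the adversary's own randomness.*

This is the setting in which (1) holds. Dependence on $\theta_t$ is natural, since $g_t$ stands for a gradient evaluated there. For a deterministic algorithm, it is equivalent to consider sequences of linear losses fixed in advance.

We compare algorithms with the benchmark
$$\Phi_N(u)=u^T\mathcal G_N^{1/2}u+\operatorname{tr}\mathcal G_N^{1/2}.$$
An algorithm has **ratio $K$ with overhead $\Delta$** at horizon $N$ if, against every adversary satisfying Assumption 1, with probability at least $1/2$,
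$$R_N(u)\le K\,\Phi_N(u)+\Delta\qquad\text{for all }\|u\|\le\sqrt d.\tag{2}$$
By (1), Full AdaGrad has ratio $1$ with overhead $d/2$. A scalar adaptive step gives ratio $O(\sqrt d)$.

Taking a unit step in (2) is only a normalization. Multiplying the iterates by $\eta$ gives the corresponding statement for step $\eta$ and $\|u\|\le\eta\sqrt d$. This covers both usual tunings, $\eta=\|u\|$ and $\eta=\|u\|_\infty$.

The lower bound needs a model of computation.

**Assumption 2.** *The algorithm has an unlimited memory made of words of $w\ge\log_2(Nd)$ bits, and a random seed. It accesses the memory by probes, each of which reads and may overwrite a set of at most $d$ words. The set used by the $i$-th probe of round $t$ is selected from a list of $2^w$ sets that depends only on $i$, $t$ and the seed. Within a round, probes may be made before and after $\theta_t$ is output, and all other computation is free and unrestricted. Only the memory, the seed and the round number are kept between rounds.*

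We call such an algorithm a *vector machine*. This is a variant of the cell-probe model (Yao, 1981) in which a cell has the size of a vector. It covers two kinds of finite-precision programs.

- A program whose addresses do not depend on the gradients, and which performs $M$ word operations in a round, needs $O(1+M/d)$ probes. This includes dense linear algebra, fast transforms, fast matrix multiplication and data-independent sketches.
- A program that works on at most $2^w$ stored vectors, such as rows and columns of matrices, needs one probe per vector used. It may choose these vectors adaptively.

The model does not cover a program that computes a separate data-dependent address for each word.

**Assumption 3.** *There is $\tau\ge1$ such that, against every adversary, the expected total number of probes is at most $\tau N$.*

A budget of $O(Nd)$ operations corresponds to $\tau=O(1)$, and one matrix-vector product per round to $\tau=O(d)$. The budget is amortized, so occasional expensive rounds are allowed.

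## 3 A lower bound for algorithms with $O(\tau N)$ vector operations

### 3.1 Hiding a drift behind low-rank noise

Fix integers $m$ and $k$, and let $Q=\lfloor N/m\rfloor$. Divide the first $Qm$ rounds into windows $I_j=\{(j-1)m+1,\dots,jm\}$. The adversary draws independently a $d\times k$ matrix $U$ with standard Gaussian entries, vectors $a_t\sim\mathcal N(0,I_k/k)$, and vectors $x_j\sim\mathcal N(0,I_d)$. It sets
$$z_t=Ua_t+\sigma x_j\quad(t\in I_j),\qquad\sigma=\frac1{16\sqrt m}.$$
Thus $z_t$ is a large noise of rank $k$ plus a small drift that is constant on each window.

Let $P$ be the orthogonal projector onto $(\operatorname{range}U)^\perp$, and let $y_j=P(x_1+\dots+x_j)$, with $y_0=0$. For $v\in\mathbb R^d$, let $[v]$ be obtained by clipping each coordinate to $[-Nd,Nd]$ and rounding it to a multiple of $1/(Nd)$. Then $[v]$ takes at most $2^{3wd}$ values, and $\|v-[v]\|\le1/N$ whenever $\|v\|\le Nd$.

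For $t\in I_j$, let $\Pi_t$ be the orthogonal projector onto the span of $\theta_t$, $[y_{j-1}]$ and $[S_{(j-1)m}]$. The adversary answers
$$g_t=\frac1{4\sqrt d}(I_d-\Pi_t)z_t\,\mathbf 1_{\{\|z_t\|\le4\sqrt d\}},\tag{3}$$
and $g_t=0$ for $t>Qm$.

Taking $g_t$ orthogonal to the iterate and to the past sum is a device of Abernethy et al. (2008). It makes the loss of the algorithm exactly zero. The only way to keep the regret small is then to make $\Pi_t$ remove the drift. For this, the algorithm must separate $x_j$ from the noise before the window ends. We show that this takes of order $k/w$ probes per window, however $U$ has been stored.

### 3.2 The lower bound

**Theorem 3.1.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose that Assumptions 2 and 3 hold, that $C_0\tau wm\le k\le d/C_0$, and that $N\ge md$. Against the adversary (3), with probability at least $3/4$, there is $u$ with $\|u\|\le\sqrt d$ such that*
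$$R_N(u)\ge\frac{\sqrt{Nd}}{1500},\qquad u^T\mathcal G_Nu\le\frac{450N}m,\qquad\operatorname{tr}\mathcal G_N^{1/2}\le\sqrt{Nk}+10\sqrt{\frac{Nd}m}.$$

See Section 6.1 for the proof. The regret is of order $\sqrt{Nd}$, which is the worst-case regret of ordinary gradient descent. When $k\le d/m$, the benchmark is smaller by a factor of order $\sqrt m$. Balancing this condition with $k\ge C_0\tau wm$ gives our main lower bound.

**Theorem 3.2.** *Suppose that Assumptions 2 and 3 hold, with $d\ge2C_0^2\tau w$ and $N\ge d^{3/2}$. If the algorithm has ratio $K$ with overhead $\Delta\le\sqrt{Nd}/3000$, then, for an absolute constant $c>0$,*
$$K\ge c\left(\frac d{\tau w}\right)^{1/4}.$$

The proof is in Section 6.2. Any overhead that is polynomial in $d$ is covered by taking $N$ to be a large enough polynomial.

## 4 A Multilevel Full AdaGrad algorithm with $O(Nd)$ operations

The algorithm runs Full AdaGrad on long blocks. The loss caused by this delay is recovered by a second learner, which uses shorter blocks and a cheaper matrix. The delay of the second learner is compensated by a third one, and so on. The iterates of all these learners are added, as in Cutkosky (2019).

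Fix $m=2^J$ with $2\le m\le d$. The block lengths are
$$\ell_0=m^2,\qquad\ell_i=m/2^{i-1}\quad(1\le i\le J+1).$$
The matrices are refreshed once per *epoch* of $L$ rounds, where $L$ is the smallest multiple of $m^2$ that is at least $Jd^2$.

### 4.1 A chain of preconditioners

After receiving $g_t$, draw a fresh Bernoulli variable $\delta_t$ of mean $1/d$, and let $\widehat{\mathcal G}_t=d\sum_{s\le t}\delta_sg_sg_s^T$. During the epoch that starts after round $T$, we use
$$B=H+\frac{\operatorname{tr}H}d\,I_d,\qquad H=\big(\widehat{\mathcal G}_T+2LI_d\big)^{1/2}.\tag{4}$$
This matrix satisfies the hypothesis of the following lemma.

**Lemma 4.1.** *Let $B$ be positive definite with $B\succeq\frac{\operatorname{tr}B}{2d}I_d$. In $O(Jd^3)$ expected operations, one can build symmetric matrices $M_0=B^{-1},M_1,\dots,M_{J+1},M_{J+2}=0$ with two properties.*

1. *There are $\alpha_i\ge0$ such that $M_i-M_{i+1}\preceq\alpha_iB^{-1}$ for $0\le i\le J+1$, and $\sum_i\ell_i\alpha_i\le16m$.*
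2. *Multiplying a vector by $M_i$ takes $O(d+\ell_id^2m^{-2}\log^3d)$ operations.*

The construction is in Section 6.7. As usual, an eigendecomposition is counted as $O(d^3)$ operations.

### 4.2 The algorithm and its regret

For $t\ge0$, let $t_i=\ell_i\lfloor t/\ell_i\rfloor$. With the matrices of the epoch containing round $t+1$, Multilevel Full AdaGrad plays
$$\theta_{t+1}=-\eta\Big(M_0S_{t_0}+\sum_{i=1}^{J+1}M_i\big(S_{t_i}-S_{t_{i-1}}\big)\Big),\qquad\eta=\frac1{\sqrt{32m}}.\tag{5}$$

**Theorem 4.1.** *Suppose that Assumption 1 holds. With probability at least $1-2de^{-d}$, for all $N$ and all $\|u\|\le\sqrt d$, the iterates (5) satisfy*
$$R_N(u)\le8\sqrt m\,\Phi_N(u)+14d^2\sqrt{mJ}.$$
*The expected number of operations in the first $N$ rounds is*
$$O\Big(Nd+\frac{Nd^2\log^4d}{m^2}+d^3\log d\Big).$$

See Section 6.3 for the proof. Take $m$ of order $\min\{d,\sqrt d\log^2d\}$. For $N\ge d^2\log d$, this gives **ratio $O(d^{1/4}\log d)$ with $O(Nd)$ operations**. The overhead does not depend on $N$, but it is large, so the guarantee is meant for long streams.

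The algorithm can be run on a vector machine, which lets us compare the two bounds in the same model.

**Theorem 4.2.** *Fix $A\ge6$. Let $d$ be large enough, $d^6\le N\le d^A$, and $w=\lceil A'\log_2d\rceil$, where $A'$ is a large enough constant depending on $A$. For $K\ge12$, let $\tau^*(K)$ be the infimum of the budgets $\tau\ge1$ for which some vector machine has ratio $K$ with overhead $d^3$. Then, with constants $c,C>0$ depending only on $A$ and $A'$,*
$$c\Big(1+\frac d{K^4\log d}\Big)\le\tau^*(K)\le C\Big(1+\frac{d\log^4d}{K^4}\Big).$$

The proof is in Section 6.4.

## 5 Applications

### 5.1 Algorithms that work by blocks

Keeping the iterate fixed on blocks has a price that no amount of computation removes. The following statement adapts a standard argument for learners with few switches (see Chen et al., 2020) to the benchmark $\Phi_N$.

**Theorem 5.1.** *Suppose that $\theta_t$ is constant on consecutive blocks of $n$ rounds, and that $N\ge nd$ is a multiple of $n$. If the algorithm has ratio $K$ with overhead $\Delta\le\sqrt{Nd}/2$, then $K\ge\sqrt n/8$.*

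The proof is in Section 6.5. It applies to SWAFA and to its averaged iterates, for every choice of hyperparameters. With $n=d$, their ratio is at least of order $\sqrt d$, which a scalar step already achieves. This does not contradict the theorems of Godichon-Baggioni et al. (2024), which concern i.i.d. data. It shows that the short blocks in (5) cannot simply be dropped.

### 5.2 Newton-type regret bounds

Another family of full-matrix methods has regret $\sqrt{d\,u^T\mathcal G_Nu}$, up to logarithmic factors and lower-order terms, with $O(d^2)$ operations per round (Cutkosky and Orabona, 2018; see also Cutkosky and Sarlos, 2019). Our adversary applies to this benchmark too, with a different exponent.

**Theorem 5.2.** *Suppose that Assumptions 2 and 3 hold, with $d\ge2C_0^2\tau w$ and $N\ge d^2$. Replace $\Phi_N(u)$ in (2) by $\sqrt{d\,u^T\mathcal G_Nu}$. If the algorithm has ratio $K$ with overhead $\Delta\le\sqrt{Nd}/3000$, then $K\ge c\sqrt{d/(\tau w)}$ for an absolute constant $c>0$.*

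The proof is in Section 6.2. Here blocks give the right exponent. Indeed, the averages $\bar g_b$ over blocks of size $n$ satisfy $\sum_b\bar g_b\bar g_b^T\preceq\mathcal G_N/n$. Feeding them to such a method multiplies its ratio by $\sqrt n$ and its overhead by $n$, and reduces its cost to $O(d+d^2/n)$ per round. The trade-off is therefore $d^2/K^2$ for Newton-type bounds and $d^2/K^4$ for AdaGrad.

## Conclusion

For vector machines facing adaptive gradients over long polynomial horizons, we have determined the cost of approximating the Full AdaGrad regret bound, up to logarithms. At linear cost, the optimal factor is $d^{1/4}$.

The lower bound does not cover data-dependent addressing of individual words. It also makes no claim about i.i.d. data, or about randomized algorithms facing losses fixed in advance. Finally, Theorem 3.2 remains valid if (2) is required for all $u\in\mathbb R^d$, but we do not know whether its exponent is then optimal.

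## 6 Proofs

The norm of a matrix is its operator norm. We use the standard bounds
$$\mathbb P(\chi_n^2>s)\le2^{n/2}e^{-s/4},\qquad\mathbb P(\chi_n^2\le n/2)\le e^{-n/16},\tag{6}$$
and the fact that $\chi_n^2/n$ deviates from $1$ by a fixed amount with probability exponentially small in $n$.

### 6.1 Proof of Theorem 3.1

The hypotheses give $k\ge C_0\log_2(Nd)$, $m\le k/C_0$, $d/m\ge C_0^2$, $Q\ge d$ and $Qm\ge N/2$. We take $C_0$ large.

Call window $j$ *exposed* if $\|\Pi_tx_j\|>\sqrt d/2$ for some $t\in I_j$. The computational assumptions enter only through the next lemma, which is proved in Section 6.6.

**Lemma 6.1.** *Under the hypotheses of Theorem 3.1, with probability at least $0.9$, at most $Q/10$ windows are exposed.*

Let $y=y_Q$ and $u=-y/\sqrt{2Q}$. Let $\mathcal E$ be the event that, for all $t\le Qm$ and $j\le Q$,
$$\|z_t\|\le4\sqrt d,\qquad0.9\sqrt d\le\|Px_j\|\le\|x_j\|\le1.1\sqrt d,\qquad\|y\|^2\le2Qd.$$
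The variable $\|Ua_t\|^2$ is distributed as $\chi_k^2\chi_d^2/k$ with independent factors. Both $\|Px_j\|^2$ and $\|y\|^2/Q$ have law $\chi^2_{d-k}$. Hence $\mathbb P(\mathcal E^c)\le5Ne^{-ck}\le0.01$, for an absolute $c>0$. On $\mathcal E$ we have $\|u\|\le\sqrt d$.

For $t\in I_j$, the vector $g_t$ is orthogonal to the two rounded vectors. Therefore
$$|\langle g_t,S_{(j-1)m}\rangle|\le1/N\quad\text{always},\qquad|\langle g_t,y_{j-1}\rangle|\le1/N\quad\text{on }\mathcal E.\tag{7}$$
The first inequality gives $\|S_{jm}\|^2\le\|S_{(j-1)m}\|^2+2+m^2$, and so $\|S_{jm}\|^2\le3Qm^2$ for all $j\le Q$.

**Lower bound on the regret.** Since $\langle g_t,\theta_t\rangle=0$, we have $R_N(u)=\langle S_N,y\rangle/\sqrt{2Q}$. For $t\in I_j$, write
$$y=y_{j-1}+Px_j+P\sum_{i>j}x_i.\tag{8}$$
Using (3), (7) and $PU=0$, we obtain on $\mathcal E$
$$\langle S_N,y\rangle\ge-1+\frac\sigma{4\sqrt d}\sum_j\sum_{t\in I_j}\langle Px_j-\Pi_tx_j,Px_j\rangle-\mathcal M+\mathcal M',\tag{9}$$
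where
$$\mathcal M=\frac1{4\sqrt d}\sum_j\sum_{t\in I_j}\langle Ua_t,\Pi_tPx_j\rangle,\qquad\mathcal M'=\sum_j\langle PS_{(j-1)m},x_j\rangle.$$

The projector $\Pi_t$ is determined by the seed, $U$, the vectors $x_j$ and $a_1,\dots,a_{t-1}$. Thus $\mathcal M$ is a sum of martingale differences. Since $\mathbb E\|U\|^2\le(\sqrt d+\sqrt k)^2+1\le5d$,
$$\mathbb E\mathcal M^2\le\frac N{16d}\cdot\frac{5d^2}k\le N^2.$$
Likewise, $x_j$ is independent of $P$ and of the earlier windows, so
$$\mathbb E\mathcal M'^2\le\sum_j\mathbb E\|S_{(j-1)m}\|^2\le3N^2.$$
By Chebyshev's inequality, $|\mathcal M|\le20N$ and $|\mathcal M'|\le20N$ both hold with probability at least $0.99$.

Each term of the double sum in (9) is at least $\|Px_j\|(\|Px_j\|-\|\Pi_tx_j\|)$. On $\mathcal E$, this is at least $0.36d$ if window $j$ is not exposed, and at least $-0.22d$ otherwise. On the event of Lemma 6.1, the double sum is therefore at least $0.3dQm$. On the intersection of these events,
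$$\langle S_N,y\rangle\ge\frac N{500}\sqrt{\frac dm}-41N\ge\frac N{1000}\sqrt{\frac dm}.$$
Dividing by $\sqrt{2Q}\le\sqrt{2N/m}$ gives $R_N(u)\ge\sqrt{Nd}/1500$.

**Upper bound on the trace.** We have $P(I_d-\Pi_t)Ua_t=-P\Pi_tUa_t$. Since $\Pi_t$ has rank at most three,
$$\mathbb E\|\Pi_tUa_t\|^2=\frac1k\,\mathbb E\operatorname{tr}(\Pi_tUU^T)\le\frac{15d}k.$$
Consequently,
$$\mathbb E\|Pg_t\|^2\le\frac2{16d}\Big(\sigma^2d+\frac{15d}k\Big)\le\frac2m.\tag{10}$$
Let $\Gamma$ be the matrix with columns $g_1,\dots,g_N$. Its nuclear norm is $\operatorname{tr}\mathcal G_N^{1/2}$. The matrices $(I_d-P)\Gamma$ and $P\Gamma$ have ranks at most $k$ and $d$, so
$$\operatorname{tr}\mathcal G_N^{1/2}\le\sqrt{kN}+\Big(d\sum_t\|Pg_t\|^2\Big)^{1/2}.$$
By (10) and Markov's inequality, the last sum is at most $100N/m$ with probability at least $0.98$.

**Upper bound on the comparator term.** Use (8) again, noting that $\sum_{i>j}x_i$ is independent of $Pg_t$. By (7), (10) and $Q\ge d\ge m$,
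$$\mathbb E\big[\mathbf 1_{\mathcal E}\langle g_t,y\rangle^2\big]\le3\Big(\frac1{N^2}+(1.21d+Q)\frac2m\Big)\le\frac{17Q}m.$$
Hence $\mathbb E[\mathbf 1_{\mathcal E}\,u^T\mathcal G_Nu]\le9N/m$. The probability that $\mathcal E$ holds and $u^T\mathcal G_Nu>450N/m$ is thus at most $0.02$.

The failure probabilities add up to at most $0.1+0.01+0.01+0.02+0.02<1/4$. ∎

### 6.2 Proof of Theorems 3.2 and 5.2

Let $D=d/(2C_0^2\tau w)\ge1$. In both cases we take $k=\lceil C_0\tau wm\rceil\le2C_0\tau wm$.

For Theorem 3.2, take $m=\lfloor\sqrt D\rfloor$. Then $k\le d/(C_0m)$ and $N\ge md$, so Theorem 3.1 applies. Since $u^T\mathcal G_N^{1/2}u\le\|u\|(u^T\mathcal G_Nu)^{1/2}$, its comparator satisfies $\Phi_N(u)\le33\sqrt{Nd/m}$. The event of Theorem 3.1 and the event (2) have probabilities at least $3/4$ and $1/2$, so they intersect. Therefore
$$\frac{\sqrt{Nd}}{1500}\le33K\sqrt{\frac{Nd}m}+\frac{\sqrt{Nd}}{3000},$$
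which gives $K\ge10^{-5}\sqrt m$.

For Theorem 5.2, take $m=\lfloor D\rfloor$. Then $k\le d/C_0$ and $N\ge md$. Theorem 3.1 gives $\sqrt{d\,u^T\mathcal G_Nu}\le22\sqrt{Nd/m}$, and the same argument yields $K\ge10^{-5}\sqrt m$. ∎

### 6.3 Proof of Theorem 4.1

Let $B_t$ be the matrix (4) used at round $t$. The square root is operator monotone, so $B_t\preceq B_{t+1}$. A *level-$i$ block* is an interval $(r\ell_i,(r+1)\ell_i]$ with $r$ a nonnegative integer. These blocks are nested, and each lies in a single epoch. For the analysis, complete the last level-$0$ block with zero gradients. Write $\|v\|_M^2=v^TMv$.

**Contribution of each level.** We expand $-\eta^{-1}\sum_t\langle g_t,\theta_t\rangle$ using (5). A level-$0$ block $(a,b]$ with gradient sum $s$ contributes
$$\langle s,M_0S_a\rangle=\tfrac12\big(\|S_b\|_{M_0}^2-\|S_a\|_{M_0}^2-\|s\|_{M_0}^2\big).$$
Since $M_0=B_t^{-1}$ is nonincreasing in time, the first two terms sum over all blocks to at least $\frac12\|S_N\|^2_{B_N^{-1}}$.

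For $i\ge1$, consider a level-$(i-1)$ block with gradient sum $s$, whose level-$i$ sub-blocks have sums $s_1,s_2,\dots$. The $i$-th term of (5) contributes
$$\sum_{r'<r}\langle s_r,M_is_{r'}\rangle=\tfrac12\|s\|_{M_i}^2-\tfrac12\sum_r\|s_r\|_{M_i}^2.$$
Adding all the contributions, we find
$$-\frac1\eta\sum_t\langle g_t,\theta_t\rangle\ge\frac12\|S_N\|^2_{B_N^{-1}}-\frac12\sum_{i=0}^{J+1}\sum_s s^T(M_i-M_{i+1})s,$$
where the inner sum runs over the gradient sums of the level-$i$ blocks. By Lemma 4.1 and the Cauchy–Schwarz inequality, the term of such a block is at most $\alpha_i\ell_i\sum_{t\in\text{block}}\|g_t\|^2_{B_t^{-1}}$. Moreover,
$$-\langle S_N,u\rangle-\frac\eta2\|S_N\|^2_{B_N^{-1}}\le\frac{u^TB_Nu}{2\eta}.$$
We conclude that, on every trajectory,
$$R_N(u)\le\frac{u^TB_Nu}{2\eta}+8m\eta\sum_{t=1}^N\|g_t\|^2_{B_t^{-1}}.\tag{11}$$

**Comparison with $\mathcal G_t$.** The next lemma is proved in Section 6.8.

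**Lemma 6.2.** *With probability at least $1-2de^{-d}$, for all $t$,*
$$\tfrac12\mathcal G_t-d^2I_d\preceq\widehat{\mathcal G}_t\preceq2\mathcal G_t+d^2I_d.$$

Work on this event, and recall that $d^2\le L\le2Jd^2$. If round $t$ lies in the epoch starting after $T$, then $\mathcal G_t\preceq\mathcal G_T+LI_d$, so
$$\widehat{\mathcal G}_T+2LI_d\succeq\tfrac12(\mathcal G_t+LI_d).$$
Concavity of $X\mapsto\operatorname{tr}X^{1/2}$ gives
$$g_t^T(\mathcal G_t+LI_d)^{-1/2}g_t\le2\operatorname{tr}(\mathcal G_t+LI_d)^{1/2}-2\operatorname{tr}(\mathcal G_{t-1}+LI_d)^{1/2}.$$
Summing over $t$, we obtain $\sum_t\|g_t\|^2_{B_t^{-1}}\le2\sqrt2\operatorname{tr}\mathcal G_N^{1/2}$.

In the other direction, the matrix $H$ of the last epoch satisfies $H\preceq\sqrt2\,\mathcal G_N^{1/2}+\sqrt{3L}\,I_d$. For $\|u\|^2\le d$, it follows that
$$u^TB_Nu\le u^THu+\operatorname{tr}H\le\sqrt2\,\Phi_N(u)+2d\sqrt{3L}.$$
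Substituting into (11) gives $R_N(u)\le8\sqrt m\,\Phi_N(u)+d\sqrt{96mL}$. The last term is at most $14d^2\sqrt{mJ}$.

**Number of operations.** Updating $S_t$ and $\widehat{\mathcal G}_t$ costs $O(d)$ expected operations per round. Each epoch requires $O(Jd^3)$ operations, for a total of $O(Nd+Jd^3)$. We store the vectors $S_{t_i}$, the terms of (5) and their sum. The $i$-th term changes only when $\ell_i$ divides $t$. By Lemma 4.1, maintaining all these vectors costs
$$\sum_{i=0}^{J+1}\frac N{\ell_i}\,O\Big(d+\frac{\ell_id^2\log^3d}{m^2}\Big)=O\Big(Nd+\frac{Nd^2\log^4d}{m^2}\Big).\qquad∎$$

### 6.4 Proof of Theorem 4.2

For large $d$, we have $d^3\le\sqrt{Nd}/3000$. Either $\tau>d/(2C_0^2w)$, or Theorem 3.2 applies. In both cases $\tau\ge cd/(K^4w)$, which proves the lower bound.

For the upper bound, let $m$ be the largest power of two not exceeding $\min\{K^2/64,d\}$. Computation within a round is free, so only stored quantities need rounding. Let $\epsilon_0$ be a power of two of order $(Nd)^{-C}$, with $C$ a large absolute constant.

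Round the coordinates of each $g_t$ toward zero to multiples of $\epsilon_0$. The partial sums and $\widehat{\mathcal G}_t$ are then stored exactly with $O(\log(Nd))$ bits per entry. Theorem 4.1 holds for the rounded gradients, since its proof only needs them to have norm at most one and $\delta_t$ to be drawn afresh after $g_t$.

Also round to precision $\epsilon_0$ the stored terms of (5) and the factors that represent the matrices $M_i$ in Section 6.7. All these quantities are bounded by a fixed power of $Nd$. Rounding therefore changes $R_N(u)$ and $\mathcal G_N$ by at most $\epsilon_0(Nd)^{O(1)}$. For positive semidefinite matrices, $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$, which controls the change in $\Phi_N(u)$. For $C$ large, the overhead increases by at most $1$, and it remains below $d^3$.

Each multiplication by $M_i$ reads a fixed array of $O(d+\ell_id^2m^{-2}\log^3d)$ words. All the other steps also act on fixed arrays. The expected number of probes is thus bounded, up to a constant, by the operation count of Theorem 4.1 divided by $d$. ∎

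### 6.5 Proof of Theorem 5.1

Collect the blocks into consecutive groups of $h=\lfloor d/2\rfloor$. Throughout a block, the adversary repeats one unit vector. It chooses this vector orthogonal to the current iterate, to the sum of the gradients of all previous blocks, and to the vectors already used in the group. There are at most $h+1<d$ constraints.

The loss of the algorithm is zero and $\|S_N\|^2=nN$. Hence $u=-\sqrt d\,S_N/\|S_N\|$ has regret $\sqrt{nNd}$. The vectors of each group are orthonormal, so
$$\mathcal G_N\preceq n\Big\lceil\frac N{nh}\Big\rceil I_d\preceq\frac{4N}dI_d,$$
and $\Phi_N(u)\le4\sqrt{Nd}$. Now (2) gives $\sqrt n\le4K+1/2$. ∎

### 6.6 Proof of Lemma 6.1

We first show that a short description of $U$ is almost useless for separating a fresh drift from the noise. The proof removes the description by guessing it and testing it on many independent instances. This method is known from lower bounds for algorithms with advice (Aaronson, 2005; Chung et al., 2020).

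**Lemma 6.3.** *Let $k\le d$, with $k$ larger than an absolute constant. Let $V_0\subset\mathbb R^k$ be a subspace of dimension at most $k/4$. Let $U$ be a $d\times k$ matrix that is deterministic on $V_0$ and standard Gaussian on $V_0^\perp$. Let $a\sim\mathcal N(0,I_k/k)$ and $x\sim\mathcal N(0,I_d)$, with $U,a,x$ independent. Suppose that $\phi(U)$ takes at most $2^{kd/1000}$ values, and that $\Psi(f,q)$ is an orthogonal projector of rank at most three for all $f,q$. Then*
$$\pi:=\mathbb P\Big(\big\|\Psi\big(\phi(U),Ua+x/16\big)x\big\|>\sqrt d/2\Big)\le2e^{-k/200}.$$

*Proof.* Let $\pi(U)$ be the same probability conditionally on $U$. Take $r=\lfloor k/4\rfloor\ge k/5$ independent copies $(a^i,x^i)$ of $(a,x)$, with the same $U$. Put
$$q^i=Ua^i+x^i/16,\qquad V_i=V_{i-1}+\mathbb Ra^i,\qquad v_i=\operatorname{dist}(a^i,V_{i-1}).$$
For each possible value $f$ of $\phi$, define the event
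$$A_i(f)=\big\{v_i\ge1/2,\ \|\Psi(f,q^i)x^i\|>\sqrt d/2\big\}.$$

Given $U$ and the first $i-1$ copies, $kv_i^2$ is chi-squared with at least $k/2$ degrees of freedom. By (6), $v_i<1/2$ has conditional probability at most $e^{-k/32}$. Successive conditioning and Jensen's inequality give
$$\mathbb P\Big(\bigcap_{i\le r}A_i(\phi(U))\Big)\ge\mathbb E\big(\pi(U)-e^{-k/32}\big)_+^r\ge\big(\pi-e^{-k/32}\big)_+^r.\tag{12}$$

Now fix $f$. Condition on $a^1,\dots,a^i$, on $x^1,\dots,x^{i-1}$ and on $Ua^1,\dots,Ua^{i-1}$. This determines $v_i$ and the events $A_1(f),\dots,A_{i-1}(f)$. Conditionally,
$$q^i=b+v_i\xi+x^i/16,$$
where $b$ is fixed and $\xi,x^i$ are independent standard Gaussian vectors.

Suppose that $v_i\ge1/2$, and let $\zeta=(q^i-b)/\sqrt{v_i^2+1/256}$. Gaussian regression gives
$$x^i=\varrho\,\zeta+\sqrt{1-\varrho^2}\,\zeta',\qquad\varrho=(1+256v_i^2)^{-1/2}\le1/8,$$
with $\zeta,\zeta'$ independent and standard. The projector $\Psi=\Psi(f,q^i)$ depends only on $\zeta$. The event $A_i(f)$ requires $\|\zeta\|>2\sqrt d$ or $\|\Psi\zeta'\|>\sqrt d/4$. By (6), its conditional probability is at most
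$$e^{-d/2}+2^{3/2}e^{-d/64}\le e^{-d/100}.$$

A union bound over $f$ shows that the left side of (12) is at most $2^{kd/1000}e^{-rd/100}\le e^{-rd/200}$. Hence $\pi\le e^{-k/32}+e^{-d/200}$. ∎

We return to Lemma 6.1. The bound just proved is exponentially small, which allows a union bound over all the addresses that the machine might choose. Treating addresses and contents separately follows the communication view of data structures (Miltersen et al., 1998).

**Windows with few probes.** Let $p=\lceil400\tau m\rceil$, and call a window *light* if the machine makes at most $p$ probes in it. By Assumption 3, the expected number of other windows is at most $\tau N/p\le Q/200$.

**Conditioning.** Fix a window $j$. Let $\bar a$ be the average of the $a_t$ over $I_j$, and put $a=\sqrt m\,\bar a$. Then $a\sim\mathcal N(0,I_k/k)$, and it is independent of the centered vectors $a_t-\bar a$. Let $V_0$ be the span of these centered vectors. Its dimension is at most $m\le k/4$.

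Condition on the seed, on the vectors $a_s$ and $x_i$ of the earlier windows, on the centered vectors, and on the restriction of $U$ to $V_0$. The triple $(U,a,x_j)$ then has the law required in Lemma 6.3. The memory at the start of the window and the two vectors $[y_{j-1}]$, $[S_{(j-1)m}]$ are functions of $U$. Moreover,
$$z_t=U(a_t-\bar a)+\frac q{\sqrt m},\qquad q=Ua+x_j/16,$$
so every $z_t$ of the window is a function of $q$ alone.

**Simulation of the window.** The *record* of a light window lists the number of probes in each round and the selection made at each probe. There are at most $\binom{p+m}m2^{pw}\le2^{p+m+pw}$ possible records.

A record $\mu$ designates at most $pd$ words. Let $\phi_\mu(U)$ consist of their contents at the start of the window, together with the two rounded vectors. It can be written with $(p+6)wd\le kd/1000$ bits, provided that $C_0$ is large.

From $\phi_\mu(U)$ and $q$, one can simulate both the machine and the rule (3) for as long as the probes follow $\mu$. Let $\Psi_{\mu,t}(\phi_\mu(U),q)$ be the projector that this simulation produces at round $t$, or zero if the simulation departs from $\mu$. If the true record is $\mu$, then this projector equals $\Pi_t$. Apply Lemma 6.3 to each pair $(\mu,t)$. Since $k\ge C_0\tau wm$,
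$$\mathbb P(\text{window }j\text{ is light and exposed})\le m\,2^{p+m+pw}\cdot2e^{-k/200}\le\frac1{200}.$$

The expected number of exposed windows is therefore at most $Q/100$. Markov's inequality completes the proof. ∎

### 6.7 Proof of Lemma 4.1

By rescaling, we may suppose that $\operatorname{tr}B=2d$, so that $B\succeq I_d$. Let $b_1\ge\dots\ge b_d$ be the eigenvalues of $B$, and let $k=\lceil d/m\rceil$. Let $V$ be the span of the first $k$ eigenvectors, $P$ the orthogonal projector onto $V^\perp$, and $D=PB^{-1}P$. Since $b_{k+1}\le2d/k\le2m$,
$$D\preceq B^{-1},\qquad D\preceq P\preceq2mD.\tag{13}$$

**The first two levels.** Multiplication by $M_0=B^{-1}$ costs $O(d^2)$. Set $M_1=B^{-1}-D+P$. This is the identity plus a matrix of rank at most $k$, so multiplication by it costs $O(d^2/m)$. Both costs are as claimed. Since $M_0\preceq M_1$, we take $\alpha_0=0$.

**Sampling coordinates.** Let $\epsilon=1/(2J+1)$ and $\lambda_i=m/\ell_i=2^{i-1}$. For $2\le i\le J+1$, we sample coordinates by their ridge leverage scores (Alaoui and Mahoney, 2015). Put $F=I_d+\lambda_iD$ and $\Lambda=\operatorname{tr}F^{-1}$. Then
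$$1\le\Lambda\le k+\sum_{l>k}\frac{b_l}{\lambda_i}\le\frac{4d}{\lambda_i}.$$
Draw $s_i=\lceil3\Lambda\epsilon^{-2}\log(4d)\rceil$ independent indices, taking $l$ with probability $p_l=(F^{-1})_{ll}/\Lambda$. Let $W_i$ be the average of the corresponding diagonal matrices $e_le_l^T/p_l$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $d\times d$ matrices $Y_r$ with $\|Y_r\|\le R$ and $\|\sum_r\mathbb EY_r^2\|\le v$, it states that
$$\mathbb P\Big(\Big\|\sum_rY_r\Big\|\ge z\Big)\le2d\exp\Big(-\frac{z^2}{2v+2Rz/3}\Big).$$
The matrix $X=F^{-1/2}e_le_l^TF^{-1/2}/p_l$ satisfies $\mathbb EX=F^{-1}$, $\|X-\mathbb EX\|\le\Lambda$ and $\mathbb EX^2\preceq\Lambda I_d$. Hence, with probability at least $1/2$, $\|F^{-1/2}(W_i-I_d)F^{-1/2}\|\le\epsilon$. This means that
$$(1-\epsilon)I_d-\epsilon\lambda_iD\preceq W_i\preceq(1+\epsilon)I_d+\epsilon\lambda_iD.\tag{14}$$
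We test (14) in $O(d^3)$ operations and sample again until it holds.

**Approximate projectors.** Define the symmetric matrix $P_i$ by
$$x^TP_ix=\min_{v\in V}(x-v)^TW_i(x-v).$$
Since $D$ vanishes on $V$, evaluating (14) at $x-v$ and minimizing over $v$ gives
$$(1-\epsilon)P-\epsilon\lambda_iD\preceq P_i\preceq(1+\epsilon)P+\epsilon\lambda_iD.\tag{15}$$
These inequalities also hold for $i=1$ with $P_1=P$.

For $i\ge2$, we have $P_i=W_i^{1/2}(I_d-Z_iZ_i^T)W_i^{1/2}$, where the columns of $Z_i$ form an orthonormal basis of $W_i^{1/2}V$. The matrix $Z_i$ is computed in $O(d^3)$ operations. It has at most $s_i$ nonzero rows and at most $k$ columns. Multiplication by $P_i$ thus costs
$$O(d+ks_i)=O\big(d+\ell_id^2m^{-2}\log^3d\big).$$

**The chain.** Let $\rho=(1+\epsilon)/(1-\epsilon)=1+1/J$, so that $\rho\le2$ and $\rho^J\le e$. Set $M_i=\rho^{i-1}P_i$ for $2\le i\le J+1$. The factor $\rho$ is chosen so that the terms in $P$ cancel in (15):
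$$P_i-\rho P_{i+1}\preceq\epsilon(\lambda_i+\rho\lambda_{i+1})D\preceq5\epsilon\lambda_iD\qquad(1\le i\le J).$$
Since $M_1-M_2=(B^{-1}-D)+(P_1-\rho P_2)$, we may take $\alpha_i=\mathbf 1_{\{i=1\}}+5e\epsilon\lambda_i$ for $1\le i\le J$.

For the last level, (13), (15) and $\epsilon\le1/3$ give
$$M_{J+1}\preceq e\big(2m(1+\epsilon)+\epsilon m\big)D\preceq3em\,B^{-1}.$$
We take $\alpha_{J+1}=3em$. Finally,
$$\sum_i\ell_i\alpha_i=m+5e\epsilon Jm+3em\le(1+5.5e)m\le16m.\qquad∎$$

### 6.8 Proof of Lemma 6.2

For a fixed symmetric matrix $A$ and a bounded random symmetric matrix $X$, one has $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}\exp(A+\log\mathbb Ee^X)$ (Tropp, 2012, Corollary 3.3).

Let $Y_t=\delta_tg_tg_t^T$ and $\vartheta\in\{-1,1\}$. Since $0\preceq Y_t\preceq I_d$, we have $e^{\vartheta Y_t}\preceq I_d+(e^\vartheta-1)Y_t$. Conditionally on $g_t$ and the past,
$$\log\mathbb Ee^{\vartheta Y_t}\preceq(e^\vartheta-1)g_tg_t^T/d.$$
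It follows that
$$\operatorname{tr}\exp\Big(\frac{\vartheta\widehat{\mathcal G}_t-(e^\vartheta-1)\mathcal G_t}d\Big)$$
is a positive supermartingale starting at $d$. By Ville's inequality, the probability that it ever reaches $e^d$ is at most $de^{-d}$. Outside this event, $\vartheta\widehat{\mathcal G}_t-(e^\vartheta-1)\mathcal G_t\preceq d^2I_d$ for all $t$. The two values of $\vartheta$ give the two inequalities, because $e-1\le2$ and $1-e^{-1}\ge1/2$. ∎
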